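\documentclass[letterpaper,onecolumn]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[hmargin=2.5cm,vmargin=2.5cm]{geometry}

\title{Spatial Uniformity or Arbitrary Dynamics in Diffusively-Coupled Systems Near a Stable Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\hfill$\square$\end{trivlist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sM}{\mathsf{M}}

\begin{document}
\maketitle

\begin{abstract}
We determine what can happen when the Lyapunov inequality that guarantees spatial uniformity in a diffusively-coupled system is violated. The reaction kinetics are fixed and analytic, have a linearly stable equilibrium with an irreducible Jacobian, and satisfy two explicit, generic nondegeneracy conditions. Every species diffuses over its own weighted undirected graph, whose algebraic connectivity must exceed a prescribed bound. If the inequality holds at the equilibrium, solutions that stay nearby are known to become uniform. We prove that if it fails by any positive margin, then every flow on every closed manifold occurs, up to an arbitrarily small $C^1$ error and a rescaling of time, on a locally attracting invariant manifold arbitrarily near the uniform state. Only the graphs are chosen. We apply the result to two-species kinetics, and extend it to three-stage ring circuits that are quiescent in isolation. We then prove the same alternative, with the same threshold, for reaction-diffusion PDEs with Neumann boundary conditions on any smooth bounded domain of dimension at least two. There the only quantities chosen are smooth positive scalar diffusivities.
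\end{abstract}

\section{Introduction}
Diffusion plays two opposite roles in models of circuits, reactors and tissues. It brings neighboring compartments into agreement, and yet it can destabilize a state that is stable in each of them \cite{Turing}. Smale constructed two cells that come to rest in isolation and oscillate when coupled, and he asked which properties of the kinetics make this possible \cite{Smale}. Chua proposed that complex behavior originates in the failure of a passivity inequality \cite{Chua}. On the side of agreement, uniformity can be certified from the Jacobian of the kinetics and the second eigenvalue of the diffusion operator \cite{CHS} \cite{Arcak}. Shafi \cite{Shafi} gave a Lyapunov inequality of this kind for systems in which every species has a separate graph or elliptic operator. It is stated as a sufficient condition. We show that, near a stable equilibrium of nondegenerate kinetics, it marks the exact border between uniformity and arbitrary dynamics.

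Section 2 treats compartmental ODEs. We fix analytic kinetics satisfying hypotheses (H1)--(H3) below, together with a lower bound on the algebraic connectivity of each graph. When Shafi's inequality fails at the equilibrium by a positive margin, we construct networks that respect these bounds and approximate any given flow on an attracting invariant manifold. For two species, under (H1) and (H3) and away from the threshold, this yields a necessary and sufficient condition in the local form of Smale's question, with networks of any size allowed. Earlier work gives conditions for oscillation \cite{PGN}, chaos in two coupled Brusselators \cite{DIR}, and, closest to ours, general conditions for chaos in networks of stable cells \cite{NPQT}. The last of these uses a three-dimensional center manifold and a coupling matrix that may mix the species. Our manifolds have any dimension, each species responds only to its own concentration differences, and the threshold is sharp. Linear instability for species-dependent graphs is studied in \cite{Asllani} \cite{Ritchie}, and for constant diffusivities in \cite{VSC}.

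In Section 3 we revisit the three-stage ring circuit of \cite{Shafi}, in the range where an isolated circuit is quiescent. Arbitrary dynamics appear as soon as the secant inequality is reversed, although the uniform state is linearly stable on every network whose Laplacians commute.

Section 4 proves the corresponding theorem for reaction-diffusion PDEs in dimension at least two. Realizing vector fields on invariant manifolds of parabolic equations is a method of Pol\'a\v{c}ik \cite{Polacik} \cite{DP}, developed for systems by Vakulenko \cite{Vak00} \cite{Vak18}. Those constructions select the nonlinearity or add spatially varying sources. Here the kinetics are given and do not depend on position, the domain is given, and there are no sources. Section 5 lists what remains open.

\section{Arbitrary dynamics in diffusively coupled systems of ODEs}
Consider $N$ identical compartments, each containing $n\ge2$ species:
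\begin{equation}
\dot x_{i,k}=f_k(x_i)+\sum_{j=1}^N w_{ij}^{(k)}(x_{j,k}-x_{i,k}),\qquad w_{ij}^{(k)}=w_{ji}^{(k)}\ge0 .
\label{eq:net}
\end{equation}
We call the graph of species $k$ the $k$-th \textit{layer}, and write $L_k$ for its Laplacian and $\lambda_2^{(k)}$ for the second smallest eigenvalue of $L_k$. The prescribed lower bounds for these eigenvalues form the matrix $\Lambda=\mathrm{diag}(\Lambda_1,\ldots,\Lambda_n)\succeq0$. The map $f$ is real analytic near the origin, with $f(0)=0$, Jacobian $J(x)$, and $A=J(0)$. Throughout, $\cX$ is a small open cube centered at the origin, and a state is \textit{in} $\cX$ if every $x_i$ is. We write $E_k=e_ke_k^T$, and $\circ$ between matrices or vectors denotes the entrywise product.

The conditions of \cite{Shafi} ask for a matrix $P\succ0$ with
\begin{equation}
P(J(x)-\Lambda)+(J(x)-\Lambda)^TP\preceq-\epsilon I\ \text{ on }\cX,\qquad PE_k+E_kP\succeq0\ \text{ whenever }L_k\ne0 .
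\label{eq:shafi}
\end{equation}
When all species diffuse, the second condition says that $P$ is diagonal. Thus (\ref{eq:shafi}) holds on some cube exactly when $\gamma(A-\Lambda)<0$, where
\begin{equation}
\gamma(B)=\inf\{s\in\R:\ PB+B^TP\preceq 2sP\text{ for some diagonal }P\succ0\}.
\label{eq:gamma}
\end{equation}

For a diagonal matrix $D$, put
\begin{equation}
G=G(y,D)=(D-J(y))^{-1},\qquad \kappa_k(y,D)=e_k^TG\,f''(y)[Ge_k,Ge_k].
\end{equation}
Our hypotheses are the following.
\begin{itemize}
\item[(H1)] $A$ is Hurwitz and irreducible.
\item[(H2)] There is no nonsingular diagonal $S$ such that $SJ(x)$ is symmetric for all $x$ near $0$.
\item[(H3)] For some $k$, the rational function $\kappa_k(0,\cdot)$ is not identically zero.
\end{itemize}
Taking $D=tI$ with $t$ large shows that (H3) holds if $\partial^2f_k/\partial x_k^2(0)\neq0$ for some $k$. An irreducible $A$ has at most one diagonal symmetrizer up to scale. So, for given $A$, both (H2) and (H3) hold for generic $f''(0)$.

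Let $\cS$ be a closed smooth manifold. A vector field $\cF$ \textit{carries} a $C^1$ vector field $v$ on $\cS$ if there are a number $\delta>0$ and a $C^1$ embedding $h$ of $\cS$, with a smooth left inverse $\pi$ defined near $h(\cS)$, such that $\cF(h)=\delta\,h'v$ and $h(\cS)$ is normally attracting. The last requirement means that, for some $\nu>\sigma>0$, the linearized flow is $O(e^{\sigma|t|})$ on the tangent bundle and $O(e^{-\nu t})$, $t\ge0$, on the normal quotient bundle. Such a manifold attracts a neighborhood exponentially. A family of systems is \textit{universal} if, for every $\cS$, the fields carried by its members are $C^1$-dense among the vector fields on $\cS$.

\begin{theorem}
Suppose that (H1)--(H3) hold.
\begin{itemize}
\item[(a)] If $\gamma(A-\Lambda)<0$, there is a cube $\cX$ such that, for every network (\ref{eq:net}) with $\lambda_2^{(k)}\ge\Lambda_k$ for all $k$, every solution that stays in $\cX$ tends exponentially to the uniform state $0$.
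\item[(b)] If $\gamma(A-\Lambda)>0$, the networks (\ref{eq:net}) with $\lambda_2^{(k)}>\Lambda_k$ for all $k$ are universal. The invariant manifolds can be placed in any cube $\cX$, and contain no uniform state.
\end{itemize}
\label{thm:ode}
\end{theorem}

In case (b), every attractor that persists under $C^1$ perturbation, such as a hyperbolic strange attractor of any dimension, is an attractor of some network. Part (a) follows from \cite[Proposition 2.1]{Shafi}: the differences between compartments decay exponentially, and the mean then obeys $\dot{\bar x}=f(\bar x)$ up to an exponentially small term.

To prove (b), we build a module with one slow variable, equip it with terminals through which symmetric edges act nonsymmetrically, and wire together many copies. We use three standard facts.
\begin{itemize}
\item[(F1)] Compact normally attracting manifolds persist, and move little in $C^1$, under $C^1$-small perturbations \cite{Fen71} \cite{HPS}. Since $v=\delta^{-1}(\pi'\cF)(h)$, a perturbed field carries a field $C^1$-close to $v$.
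\item[(F2)] Let $\cF(Z,\epsilon)$ be smooth, and let $\cF(\cdot,0)$ vanish on a manifold $\mathcal Z$ along which its Jacobian has $\mathrm{codim}\,\mathcal Z$ eigenvalues with negative real part. The \textit{reduced field} is the projection of $\partial_\epsilon\cF(\cdot,0)$ onto $T\mathcal Z$ along the stable subspace. Compact parts of $\mathcal Z$ persist as attracting slow manifolds, on which $\cF/\epsilon$ tends in $C^1$ to the reduced field \cite[Theorem 9.1]{Fen79}. Hence, if the reduced field carries $v$, then for small $\epsilon>0$ the field $\cF$ carries a field close to $v$, on a nearby manifold, with $\sigma=O(\epsilon)$.
\item[(F3)] If a matrix $\mathcal L$ is self-adjoint and positive semidefinite, then as $t\to\infty$, $\dim\ker\mathcal L$ eigenvalues of $\mathcal A-t\mathcal L$ tend to those of the compression of $\mathcal A$ to $\ker\mathcal L$. The real parts of the others tend to $-\infty$.
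\end{itemize}

Most of the construction takes place in \textit{leaky networks}:
\begin{equation}
m_i\dot x_{i,k}=m_i\big(f_k(x_i)-d_{i,k}x_{i,k}+b_{i,k}\big)+\sum_j w_{ij}^{(k)}(x_{j,k}-x_{i,k}).
\label{eq:leaky}
\end{equation}
These have masses $m_i>0$, leaks $d_{i,k}>\Lambda_k$ and constant feeds $b_{i,k}$, and \textit{every layer is required to be a forest}. Masses, leaks and feeds will be removed at the end; the forests are needed in Section 4. We abbreviate (\ref{eq:leaky}) as $\sM\dot X=\cF(X)$. An equilibrium is \textit{critical} if its linearization has an algebraically simple eigenvalue $0$ and all other eigenvalues have negative real part.

\begin{lemma}
If $A$ is irreducible and $\gamma(A-\Lambda)>0$, then the origin is a critical equilibrium of some leaky network without feeds.
\label{lem:core}
\end{lemma}

\begin{proof}
Call a real matrix or bounded operator \textit{peaked} if it has an algebraically simple eigenvalue $s>0$ and the rest of its spectrum lies in $\{\mathrm{Re}\,z\le s'\}$ for some $s'<s$. This property is open in norm. It suffices to find a network whose linearization at the origin is peaked, since we can then add $s$ to all leaks. Let $\alpha(B)$ be the largest real part of an eigenvalue of $B$, so that $\alpha\le\gamma$. The set $\mathcal D$ of diagonal $D\succ\Lambda$ with $\gamma(A-D)>0$ is open and nonempty.

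\textit{Step 1: for irreducible $B$, the infimum (\ref{eq:gamma}) is attained, and $\gamma(B)$ is an eigenvalue of $B\circ C$ for some correlation matrix $C$.} A correlation matrix is a real positive semidefinite matrix with unit diagonal; its link with diagonal stability is due to Kraaijevanger \cite{Kra}. Along a minimizing sequence $P=\mathrm{diag}(p_k)$, the symmetric part of $P^{1/2}BP^{-1/2}$ is bounded above and has fixed trace, so it is bounded. Hence $p_j/p_k$ is bounded whenever $B_{jk}\ne0$, and by irreducibility all ratios are bounded. A minimizer $P$ therefore exists.

By \cite{BBP}, if a matrix $H$ admits no diagonal $P\succ0$ with $PH+H^TP\prec0$, there is a nonzero $X\succeq0$ with $(HX)_{kk}\ge0$ for all $k$. Apply this to $H=B-\gamma(B)I$. For the minimizer, $\mathrm{tr}(PHX)\le0$, so all $(HX)_{kk}$ vanish. Write $X_{jk}=\rho_j\rho_kC_{jk}$ with $\rho_k=\sqrt{X_{kk}}$, taking row $k$ of $C$ to be $e_k^T$ if $\rho_k=0$. Then $(B\circ C)\rho=\gamma(B)\rho$.

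\textit{Step 2: the case $\alpha(A-D)=\gamma(A-D)$ throughout $\mathcal D$.} The discriminant of $A-D$ is a nonzero polynomial in $D$. So on some ball in $\mathcal D$ the eigenvalues are simple and analytic, and each is either always real or never real.

Suppose a nonreal eigenvalue $s(D)$ has real part $\gamma(A-D)$ on an open set. Let $u$ be its eigenvector and $P$ a minimizer for $B=A-D$. The semidefinite form $2\gamma(B)P-PB-B^TP$ vanishes at $u$, so $u$ is in its kernel, which gives $u^*PB=su^*P$. Thus $\partial s/\partial D_k=-p_k|u_k|^2/u^*Pu$ is real for each $k$, and nonzero for some $k$, say $k=1$. As $D_1$ alone varies, $s=t+i\omega$ moves along a horizontal segment with $\omega\ne0$. The $(1,1)$ cofactor of $sI+D-A$ is nonzero there, and the Schur complement formula gives
\[
D_1=A_{11}-s+a^T(sI+\hat D-\hat A)^{-1}\hat a .
\]
Here $\hat D,\hat A$ omit the first row and column, and $a^T,\hat a$ are the remainders of that row and column of $A$. The imaginary part of the right side is rational in $t$ and vanishes on an interval, hence identically. But it tends to $-\omega$ as $t\to\infty$, a contradiction.

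Each nonreal eigenvalue is therefore rightmost only on a nowhere dense set. So some $A-D$ is peaked, and one compartment suffices.

\textit{Step 3: a minimal correlation matrix.} Otherwise, after adding a nonnegative multiple of $I$ to some $D\in\mathcal D$, we have a Hurwitz matrix $B=A-D$ with $\gamma(B)>0$. By Step 1, the correlation matrices $C$ with $\alpha(B\circ C)\ge0$ form a nonempty compact set. Choose one of least Frobenius norm. If $C=I$, then $A_{kk}>\Lambda_k$ for some $k$. By (F3), one compartment with $k$-th leak in $(\Lambda_k,A_{kk})$ and large other leaks is peaked.

Let $C\ne I$. Comparison with $(1-t)C+tI$ shows that $\alpha(B\circ C)=0$. Let $i\omega$ be an eigenvalue, with eigenvector $(\rho_ke^{i\theta_k})$. Then
\begin{equation}
\sum_jB_{kj}C_{kj}e^{i(\theta_j-\theta_k)}\rho_j=i\omega\rho_k .
\label{eq:phase}
\end{equation}
By the Schur product theorem, $\tilde C_{kj}=C_{kj}\cos(\theta_j-\theta_k)$ is a correlation matrix, and the real part of (\ref{eq:phase}) reads $(B\circ\tilde C)\rho=0$. Minimality forces $C_{kj}\sin(\theta_j-\theta_k)=0$ for all $j,k$. The imaginary part now gives $\omega=0$.

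Choose a row $k$ of $C$ with a nonzero off-diagonal entry. Erasing the off-diagonal entries of row and column $k$ lowers the norm, so the principal submatrix of $B\circ C$ that omits $k$ is Hurwitz. Consequently
\[
\det(sI-B\circ C-\epsilon E_k)=s^pg(s)-\epsilon\chi(s),\qquad p\ge1,\quad g(0)>0,\quad\chi(0)>0,
\]
where $g$ is a Hurwitz polynomial. For small $\epsilon>0$, the roots near zero are asymptotic to the $p$-th roots of $\epsilon\chi(0)/g(0)$. Hence $B_\epsilon\circ C$ is peaked, where $B_\epsilon=B+\epsilon E_k$. We take $\epsilon$ so small that $D-\epsilon E_k\succ\Lambda$.

Let $C_0$ retain the entries $\pm1$ of $C$ and replace the others by zero. If $C=C_0$, then $B_\epsilon\circ C$ is similar to a direct sum of principal submatrices of $B_\epsilon$. One of them is peaked, and by (F3) one compartment again suffices.

\textit{Step 4: from correlations to graphs.} Let $C\ne C_0$. The closure of the set of entrywise powers $\{C^{\circ m}:m\ge2\}$ is a compact set of correlation matrices $\tilde C$ of smaller norm than $C$. For small $\epsilon$, therefore, $B_\epsilon$ and all the matrices $B_\epsilon\circ\tilde C$ are Hurwitz.

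Let $Y$ be a centered Gaussian vector with covariance $C$. On $n$-tuples of functions that are square integrable for the standard Gaussian measure, define
\[
(\cB g)_k(Y_k)=\sum_j(B_\epsilon)_{kj}\,\mathbb E[g_j(Y_j)\mid Y_k].
\]
The Hermite polynomials satisfy $\mathbb E[H_m(Y_j)\mid Y_k]=C_{jk}^mH_m(Y_k)$. Thus $\cB$ is the orthogonal sum of $B_\epsilon$, $B_\epsilon\circ C$, $B_\epsilon\circ C^{\circ2},\ldots$, and it is peaked. Let $\cB_0$ consist of the terms with $|C_{jk}|=1$. Its spectrum is that of the Hurwitz matrix $B_\epsilon\circ C_0$, and $\cB-\cB_0$ is compact because its Hermite blocks tend to zero.

Partition $\R$ into finitely many intervals, symmetrically about zero, and let $\Pi$ be the orthogonal projection onto tuples of step functions. It commutes with $\cB_0$. As the partition is refined, $\cB_0+\Pi(\cB-\cB_0)\Pi\to\cB$ in norm. This operator is the direct sum of the compression of $\cB$ to the range of $\Pi$ and a restriction of $\cB_0$. So the compression is peaked for a fine partition.

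Create one compartment for each tuple $(I_1,\ldots,I_n)$ of intervals with $\mathbb P(Y\in I_1\times\cdots\times I_n)>0$. Give it this probability as mass, and leak matrix $D-\epsilon E_k$. In layer $k$, join the compartments that share the same $I_k$ by a tree with weights $t$. For the inner product weighted by the masses, the diffusion operator is self-adjoint and its kernel is the range of $\Pi$. The compression of $I\otimes B_\epsilon$ to this kernel equals that of $\cB$. By (F3), the linearization is peaked for large $t$.
\end{proof}

Until the proof of Theorem \ref{thm:ode} is complete, we assume the hypotheses of part (b). At a critical equilibrium $X^*$, let $u$ and $\ell$ be right and left null vectors of $\cF'(X^*)$, and put $q=\ell^T\cF''(X^*)[u,u]$. Since $\ell^T\sM u\ne0$, the network of Lemma \ref{lem:core} has a coordinate $o$ with $u_o\ell_o\ne0$. We number the species so that $o$ belongs to species $1$.

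A \textit{loop} is a sequence of species $1=j_0,j_1,\ldots,j_p=1$, $p\ge2$, with consecutive terms distinct. There is a loop with
\begin{equation}
\prod_{t=1}^pA_{j_tj_{t-1}}<0 .
\label{eq:negloop}
\end{equation}
Otherwise, all walks from $1$ to $k$ in the strongly connected graph of $A$ would have the same sign $\varsigma_k$, and $\varsigma_j\varsigma_kA_{kj}\ge0$ for $j\ne k$. A Hurwitz matrix with nonnegative off-diagonal entries is diagonally stable \cite{BP}, so we would have $\gamma(A-\Lambda)\le\gamma(A)<0$.

We have $G(0,tI)=t^{-1}I+t^{-2}A+O(t^{-3})$. Fix a large $t$ and a small ball $\mathcal R$ of pairs $(y,D)$ about $(0,tI)$ on which $D\succ\Lambda+2I$, the matrix $J(y)-D$ is Hurwitz, $G_{kk}>0$, and $G_{kj}$ has the sign of $A_{kj}$ whenever $k\ne j$ and $A_{kj}\ne0$.

\begin{lemma}
There is $\theta>0$ such that for every $M\ge0$ some leaky network with $d_{i,k}>\Lambda_k+\theta$ has a critical equilibrium with $q\ne0$ and the following property. Layer $1$ contains a vertex $o$ with $u_o\ell_o\neq0$, and $M$ disjoint sets of other vertices, all isolated, such that as $a$ ranges over any one set the vectors $(u_a/u_o,\ell_a/\ell_o)$ generate $\R^2$ as a convex cone. The equilibrium and the feeds can be taken arbitrarily small, and equal to zero if $M=0$.
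\label{lem:module}
\end{lemma}

\begin{proof}
\textit{Two properties of $G$.} Since $\partial G_{kj}/\partial D_m=-G_{km}G_{mj}$, the relation $G_{kj}(0,\cdot)\not\equiv0$ is transitive. By irreducibility it holds for all $k,j$. Call a pair in $\mathcal R$ \textit{regular} if all entries of $G$ are nonzero. Regular pairs are dense in $\mathcal R$ and in its slice $y=0$.

For some $k\ne1$, the ratio $G_{1k}/G_{k1}$ is nonconstant. Otherwise $G^Te_1=SGe_1$ for a constant nonsingular diagonal $S$ with $S_{11}=1$. Then $(D-J^T)SGe_1=e_1=S(D-J)Ge_1$, that is, $(SJ-J^TS)Ge_1=0$. Differentiating in $D_m$ gives $(SJ-J^TS)Ge_mG_{m1}=0$ for all $m$. Hence $SJ(y)$ is symmetric, contrary to (H2). By analyticity, the ratio takes different values at regular pairs with $y$ arbitrarily small.

\textit{Attaching a compartment.} Take a critical equilibrium $X^*$, a coordinate $a=(i,j)$ with unit vector $e_a$, and a pair $(y,D)\in\mathcal R$. Add a compartment of mass one and leak matrix $D-\epsilon E_j$, joined to compartment $i$ by an edge of weight $\epsilon$ in layer $j$. Change $m_id_{i,j}$ by $-\epsilon+\epsilon^2G_{jj}$. Adjust the feeds, by $O(|y|+\epsilon)$, so that $(X^*,y)$ is an equilibrium. The new matrix $\cF'$ is
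\[
\left[\begin{array}{cc}\cF'(X^*)-\epsilon^2G_{jj}e_ae_a^T&\epsilon e_ae_j^T\\ \epsilon e_je_a^T&-G^{-1}\end{array}\right].
\]
Direct multiplication gives its null vectors and the new value of $q$:
\begin{equation}
(u,\ \epsilon u_aGe_j),\qquad(\ell,\ \epsilon\ell_aG^Te_j),\qquad q+\epsilon^3\ell_au_a^2\,\kappa_j(y,D).
\label{eq:attach}
\end{equation}
For small $\epsilon$ the new equilibrium is critical, and the layers are still forests. We start from Lemma \ref{lem:core} and take $\theta<1$ below all of its margins $d_{i,k}-\Lambda_k$. Any finite number of attachments with small enough weights keeps the margins above $\theta$.

\textit{Terminals.} Take a loop and regular pairs with matrices $G^{(1)},\ldots,G^{(p)}$. Attach a chain of $p$ compartments, the first at $o$ and the $t$-th at species $j_{t-1}$ of its predecessor. Let $a$ be the coordinate of species $1$ in the last compartment. It is isolated in layer $1$. By (\ref{eq:attach}), $(u_a/u_o,\ell_a/\ell_o)$ is a positive multiple of
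\[
(\mu,\mu')=\Big(\prod_tG^{(t)}_{j_tj_{t-1}},\ \prod_tG^{(t)}_{j_{t-1}j_t}\Big).
\]
Reversing a chain exchanges $\mu$ and $\mu'$, and concatenating chains multiplies these vectors entrywise. Let $\mathcal C$ be the convex cone they generate.

The loop (\ref{eq:negloop}) gives $\mu<0$ and $\mu'\ne0$. If $\mu'<0$, we add the reversed vector; if $\mu'>0$, we multiply by it. Either way $(-1,-1)\in\mathcal C$. The square of $(\mu\mu',\mu\mu')$ shows that $(1,1)\in\mathcal C$. The loop $1,k,1$, with two pairs at which $G_{1k}/G_{k1}$ differs, gives $\mu\ne\mu'$. This vector and its reverse lie on opposite sides of the diagonal. Hence finitely many chains generate $\R^2$. We attach $M$ copies of each.

Finally, attach a compartment at $o$ using a regular pair $(0,D)$. All its coordinates $a$ have $u_a\ell_a\ne0$. If now $q=0$, use (H3) to choose a pair $(0,\tilde D)\in\mathcal R$ with $\kappa_k\ne0$, and attach one more compartment at species $k$ of the one just added. Then $q\ne0$ by (\ref{eq:attach}).
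\end{proof}

We call this network a \textit{module}, and scale its null vectors so that $\ell^T\sM u=1$ and $q=2$.

Feeds will be supplied by the kinetics themselves. A \textit{battery} for species $k$ is a leaky network without feeds, together with a linearly stable equilibrium in $\cX$ and a coordinate of species $k$ whose equilibrium value $\zeta$ is nonzero. Suppose that $g=b_{i,k}/\zeta$ satisfies $0<g<d_{i,k}-\Lambda_k$. We \textit{replace the feed} $b_{i,k}$ as follows. Take a new copy of the battery and multiply its masses and weights by $R$. Join its distinguished coordinate to $(i,k)$ with weight $m_ig$, lower $d_{i,k}$ by $g$, and delete the feed. The layers remain forests. As $R\to\infty$, the vector field tends in $C^1$ to a triangular one in which the battery evolves autonomously. When the battery is at equilibrium, the remaining equations are the original ones.

\begin{lemma}
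For every $\cX$ and every species, there are batteries with both signs of $\zeta$.
\label{lem:battery}
\end{lemma}

\begin{proof}
Take a module with $M=0$, lower all leaks by $\epsilon$, and put $X=\epsilon Z$. Then
\[
\sM\dot Z=\cF'(0)Z+\epsilon\big(\sM Z+\tfrac12\cF''(0)[Z,Z]\big)+O(\epsilon^2).
\]
On the line $Z=zu$ the reduced equation is $\dot z=z+z^2$. By (F2), with $\cS$ a point, there is a linearly stable equilibrium $X=-\epsilon u+o(\epsilon)$. This is a first battery.

Given a battery for species $j$ with value $\zeta$, consider one compartment with leak matrix $D$, where $(0,D)\in\mathcal R$, and feed $g\zeta e_j$ with $g>0$ small. It has a linearly stable equilibrium $g\zeta Ge_j+O(g^2)$. Replacing the feed yields a battery with the sign of $\zeta A_{kj}$ for every $k\ne j$ with $A_{kj}\ne0$. By irreducibility and (\ref{eq:negloop}), repetition reaches every species with both signs.
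\end{proof}

The last ingredient is a version of the fast-slow reductions to quadratic systems used by Vakulenko \cite{Vak00} \cite{Vak18}.

\begin{lemma}
The systems
\begin{equation}
\dot z=z\circ z+Kz+c,\qquad M\ge1,\quad K\in\R^{M\times M},\quad c\in\R^M,
\label{eq:quad}
\end{equation}
are universal.
\label{lem:quad}
\end{lemma}

\begin{proof}
We may assume $v$ is smooth. Embed $\cS$ in a Euclidean space, with nearest-point projection $\pi$. For small $\delta$, the field $\pi(w)-w+\delta v(\pi(w))$ carries $v$. By (F1) we may replace it with a polynomial field.

For each monomial $w^{\mathbf a}$ of degree between two and the degree of that field, introduce a variable $y_{\mathbf a}$ with $\epsilon\dot y_{\mathbf a}=w_jy_{\mathbf a-e_j}-y_{\mathbf a}$. Here $j$ is an index with $\mathbf a_j>0$, and $y_{e_i}$ means $w_i$. Substitute $y_{\mathbf a}$ for $w^{\mathbf a}$ in the equation for $w$. The fast equations are triangular, with eigenvalues $-1$. By (F2), a field of degree at most two carries an approximation of $v$.

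Write this field, in all its variables, as $Q(w)+K_0w+c_0$ with $Q(w)=\sum_ap_a(g_a^Tw)^2$. Let the columns of $V$ and the corresponding rows of $W$ be the pairs $(p_a/2,\pm g_a^T)$ and $(\pm e_j/2,\pm e_j^T)$. Then $VW=I$ and $V(Ww\circ Ww)=Q(w)$. The system
\[
\dot z=z\circ z+WK_0Vz+Wc_0-\epsilon^{-1}(I-WV)z
\]
has the form (\ref{eq:quad}), and its reduced field on $z=Ww$ is $Q(w)+K_0w+c_0$. Apply (F2) once more.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ode}(b)]
Fix $2n$ batteries from Lemma \ref{lem:battery}. Let $\zeta_0$ be the least of their values $|\zeta|$, and let $\nu_0>0$ be smaller than their linearized decay rates and that of $A$. Choose a system (\ref{eq:quad}) that carries a good approximation of $v$. For its dimension $M$, take a module with equilibrium in $\cX$ and feeds smaller than $\theta\zeta_0$ in modulus. Form $M$ disjoint copies, with joint field $\cF$, equilibrium $X^*$, and null vectors $u^{(i)},\ell^{(i)}$.

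\textit{Wiring the modules.} For $i<j$, join each vertex $a$ of the $j$-th isolated set in copy $i$ to the vertex $o$ of copy $j$, with weight $\epsilon w_a\ge0$. Each such $a$ becomes at most a leaf, so the layers remain forests. Lower the leaks at both ends to cancel the diagonal entries that these edges contribute. Also subtract $\epsilon K_{ii}$ from all leaks of copy $i$. The Jacobian changes by $\epsilon\mathcal K$, where
\[
\ell^{(i)T}\mathcal Ku^{(i)}=K_{ii},\qquad
\big(\ell^{(j)T}\mathcal Ku^{(i)},\ \ell^{(i)T}\mathcal Ku^{(j)}\big)=u_o\ell_o\sum_aw_a\Big(\frac{u_a}{u_o},\frac{\ell_a}{\ell_o}\Big).
\]
By Lemma \ref{lem:module}, we can choose the $w_a\ge0$ so that the last vector equals $(K_{ji},K_{ij})$. Change the feeds by $O(\epsilon)$ to keep $X^*$ an equilibrium, and then add the feed $\epsilon^2\sum_ic_iu^{(i)}$. With $X=X^*+\epsilon Z$, we obtain
\[
\sM\dot Z=\cF'(X^*)Z+\epsilon\Big(\tfrac12\cF''(X^*)[Z,Z]+\mathcal KZ+\sM\sum_ic_iu^{(i)}\Big)+O(\epsilon^2).
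\]
The reduced field on $Z=\sum_iz_iu^{(i)}$ is exactly (\ref{eq:quad}). By (F2), for small $\epsilon$ this leaky network carries an approximation of $v$ on a manifold in $\cX$, with $\sigma<\nu_0$. Its margins still exceed $\theta$ and its feeds are still smaller than $\theta\zeta_0$.

\textit{Removing feeds and leaks.} Replace every nonzero feed by a battery of the right sign, scaled by $R$, and adjoin one further battery. Add a compartment $0$ of mass $R^2$, with no leak or feed. Replace each leak $d_{i,k}$ by an edge of weight $m_id_{i,k}$ from $i$ to $0$ in layer $k$.

As $R\to\infty$, the vector field tends in $C^1$ to a triangular one. In it, $\dot x_0=f(x_0)$, the batteries are driven only by $x_0$, and the wired modules are driven by both. When $x_0=0$ and the batteries are at equilibrium, the modules obey their previous equations. Since $\sigma<\nu_0$, the invariant manifold is normally attracting in the limit system. By (F1) it persists for large $R$. It contains no uniform state, because $x_0$ is near zero on it and a battery coordinate is not.

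We now have a network with masses but no leaks or feeds, and each layer is a forest together with a vertex $0$ joined to all others. For any real numbers $z_i$,
\begin{equation}
\sum_{i<j}w_{ij}^{(k)}(z_i-z_j)^2\ \ge\ \sum_{i\ne0}m_id_{i,k}(z_i-z_0)^2\ \ge\ \big(\min_{i\neq 0}d_{i,k}\big)\min_{c\in\R}\sum_im_i(z_i-c)^2 .
\label{eq:gap}
\end{equation}
So the second eigenvalue of each layer, relative to the masses, exceeds $\Lambda_k$.

\textit{Removing masses.} By (F1) we may take the masses rational. After multiplying masses and weights by a common factor, they are integers. Replace compartment $i$ by $m_i$ compartments of mass one. In layer $k$, join each copy of $i$ to each copy of $j\ne i$ with weight $w_{ij}^{(k)}/(m_im_j)$, and to the other copies of $i$ with weight $1/\epsilon$. The reduced field on the subspace where copies agree is the previous network, so (F2) applies. Each Laplacian retains the previous eigenvalues on that subspace, and its eigenvalues on the orthogonal complement are at least $1/\epsilon$. For small $\epsilon$ this is the required network (\ref{eq:net}).
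\end{proof}

For two species, (H2) is also necessary, and a single periodic solution in every cube already implies universality.

\begin{corollary}
Let $n=2$, let (H1) and (H3) hold, and suppose $\max_k(A_{kk}-\Lambda_k)\ne0$. The following are equivalent.
\begin{itemize}
\item[(i)] For every $\cX$, some network with $\lambda_2^{(k)}\ge\Lambda_k$, $k=1,2$, has a nonconstant periodic solution in $\cX$.
\item[(ii)] $A_{kk}>\Lambda_k$ for some $k$, and the ratio $J_{12}(x)/J_{21}(x)$ is not constant.
\item[(iii)] The conclusion of Theorem \ref{thm:ode}(b) holds.
\end{itemize}
\label{cor:two}
\end{corollary}

\begin{proof}
Since $\gamma(A-\Lambda)\ge A_{kk}-\Lambda_k$, (ii) implies (iii). Taking $\cS$ to be a circle shows that (iii) implies (i).

Suppose (ii) fails. If $A_{12}A_{21}>0$, a change of sign makes the off-diagonal entries positive, so $\gamma(A)<0$. If $A_{12}A_{21}<0$ and both $A_{kk}<\Lambda_k$, a diagonal $P$ that cancels the off-diagonal terms shows that $\gamma(A-\Lambda)<0$. In these cases part (a), whose proof does not use (H2), excludes (i).

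In the remaining case the ratio is a negative constant, and after rescaling one species we have $J_{12}=-J_{21}$. Then $f=(-\partial_1W,\partial_2W)$ for some function $W$. Let $y,z\in\R^N$ list the values of the two species, and choose $A_{11}<\tau<-A_{22}$. Following Brayton and Moser \cite{BM}, put
\[
V=\tfrac12|\dot y|^2+\tfrac12|\dot z|^2+\tau\Big(\sum_iW(x_i)+\tfrac12y^TL_1y-\tfrac12z^TL_2z\Big).
\]
Then $\dot V\le\sum_i\big[(J_{11}(x_i)-\tau)\dot y_i^2+(J_{22}(x_i)+\tau)\dot z_i^2\big]$. In a small cube, independent of the network, this is negative except at equilibria. So (i) fails.
\end{proof}

For example, the Brusselator $\dot y=a-(b+1)y+y^2z$, $\dot z=by-y^2z$ satisfies (H1)--(H3) at its equilibrium $(a,b/a)$ when $a>0$ and $0<b<1+a^2$. Part (a) applies if $\Lambda_1>b-1$. If $\Lambda_1<b-1$, the networks are universal, however large $\Lambda_2$ is.

\section{Ring Oscillator Circuit Example}
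The three-stage circuit studied in \cite{Shafi} has kinetics
\begin{equation}
\begin{aligned}
f_1(x)&=-\eta_1x_1-\alpha_1\tanh(\beta_1x_3),\\
f_2(x)&=-\eta_2x_2+\alpha_2\tanh(\beta_2x_1),\\
f_3(x)&=-\eta_3x_3+\alpha_3\tanh(\beta_3x_2),
\end{aligned}
\label{eq:ring}
\end{equation}
with positive parameters and loop gain $\Gamma=\prod_k\alpha_k\beta_k$. An edge in layer $k$ is a resistor between the $k$-th nodes of two circuits. By the secant criterion \cite{AS}, $\gamma(A-\Lambda)<0$ if and only if $\Gamma<8\prod_k(\eta_k+\Lambda_k)$. In that case all solutions synchronize whenever $\lambda_2^{(k)}\ge\Lambda_k$ for all $k$ \cite{Shafi}. Because $f$ is odd, (H3) fails, but the conclusion of the theorem survives.

\begin{proposition}
The conclusion of Theorem \ref{thm:ode}(b) holds for (\ref{eq:ring}) if
\begin{equation}
8\prod_{k=1}^3(\eta_k+\Lambda_k)<\Gamma<(\eta_1+\eta_2)(\eta_2+\eta_3)(\eta_3+\eta_1).
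\label{eq:window}
\end{equation}
\label{prop:ring}
\end{proposition}

\begin{proof}
The upper bound is the Routh--Hurwitz condition for $A$, so (H1) holds. Hypothesis (H2) holds because $A_{21}\ne0=A_{12}$. The lower bound remains true when $\Lambda$ is slightly increased, so $\gamma(A-\Lambda)>0$.

Hypothesis (H3) served two purposes. The first was to make $q\ne0$ in the modules that are wired together. Those modules may have small feeds, so any pair $(y,D)\in\mathcal R$ with $y$ small and $\kappa_k\neq0$ will do. For $y=te_1$ we have $\kappa_k=G_{k2}G_{1k}^2\,\partial_1^2f_2(y)$, which is nonzero if $(0,D)$ is regular and $t\ne0$ is small.

The second purpose was to provide a first battery, which we now construct directly. Take six compartments of mass one, indexed by $c\in\mathbb Z/6$, and read species indices modulo three. In layer $c$, join compartments $c-1$ and $c$ with weight $1/\epsilon$. Give species $c-1$ in compartment $c$ the leak $1/\epsilon$. Give every other coordinate of species $k$ a leak $d_k>\Lambda_k$. Let $z_c$ be the common value of species $c$ in compartments $c-1$ and $c$ in the limit $\epsilon\to0$. The reduced system is
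\[
\dot z_c=-(\eta_c+d_c)z_c\pm\tfrac12\alpha_c\tanh(\beta_cz_{c-1}),
\]
with a minus sign for $c=1$ and $c=4$ only. Its equilibria correspond to the fixed points of a return map that is odd, increasing, bounded and strictly concave on $(0,\infty)$, with slope $\big(\Gamma/(8\prod_k(\eta_k+d_k))\big)^2$ at zero.

By (\ref{eq:window}), we can choose the $d_k$ so that this slope is slightly above one. There is then an arbitrarily small positive fixed point, at which the slope $\rho$ lies in $(0,1)$. The characteristic equation there is $\prod_c\big(1+s/(\eta_c+d_c)\big)=\rho$, which has no root with $\mathrm{Re}\,s\ge0$. By (F2) we obtain a battery, and the rest of the proof is unchanged.
\end{proof}

For $\eta=(1,1,10)$ and $\Lambda=0$, the range (\ref{eq:window}) is $80<\Gamma<242$. The upper bound in (\ref{eq:window}) increases with each $\eta_k$, so $A-D$ is Hurwitz for every diagonal $D\succeq0$. If the Laplacians commute, the linearization at the uniform state splits into matrices of this form and is stable. Thus no analysis of a common set of spatial modes detects the threshold, whereas the Lyapunov inequality locates it exactly.

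\section{Arbitrary dynamics in reaction-diffusion PDEs}
Let $\Omega\subset\R^r$, $r\ge2$, be a bounded connected domain with smooth boundary. We study
\begin{equation}
\frac{\partial x_k}{\partial t}=f_k(x)+\nabla\cdot(a_k(\xi)\nabla x_k),\qquad k=1,\ldots,n,
\label{eq:pde}
\end{equation}
with Neumann boundary conditions and positive scalar diffusivities $a_k\in C^\infty(\bar\Omega)$. Now $\lambda_2^{(k)}$ denotes the second Neumann eigenvalue of $-\nabla\cdot(a_k\nabla)$. If $\gamma(A-\Lambda)<0$ and $\lambda_2^{(k)}\ge\Lambda_k$ for all $k$, solutions that stay in a small cube become uniform exponentially in $L^2$ \cite[Proposition 4.2]{Shafi}. On the other side of the threshold we have the following.

\begin{theorem}
Suppose that (H1)--(H3) hold and $\gamma(A-\Lambda)>0$, or that $f$ is given by (\ref{eq:ring}) and satisfies (\ref{eq:window}). Let $\cX$ be any cube, and let $v$ be a $C^1$ vector field on a closed manifold $\cS$. Then there are fields $\tilde v$ arbitrarily $C^1$-close to $v$ for which one can find diffusivities with $\lambda_2^{(k)}>\Lambda_k$ for all $k$, a number $\delta>0$, and a $C^1$ embedding $h:\cS\to L^2(\Omega)^n$ such that:
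\begin{itemize}
\item[(i)] $h$ maps trajectories of $\delta\tilde v$ to classical, spatially nonuniform solutions of (\ref{eq:pde}) with values in $\cX$;
\item[(ii)] every solution that starts close enough to $h(\cS)$ in the supremum norm stays in $\cX$ and approaches $h(\cS)$ exponentially in $L^2$.
\end{itemize}
\label{thm:pde}
\end{theorem}

We represent compartments by regions of fast diffusion separated by thin walls, a device used for scalar equations by Fusco \cite{Fusco}. Each species receives its own system of walls. Together with the forest structure of the layers, this makes the construction possible in the plane.

Suppose that $\Omega$ is divided into connected Lipschitz domains $\Omega_0,\ldots,\Omega_N$ by a compact set $\Sigma\subset\Omega$, the diffeomorphic image of a finite union of faces of cubes. Let $\Sigma_{ij}$ be the common boundary of $\Omega_i$ and $\Omega_j$. Let the weights $w_{ij}\geq 0$ be positive exactly when $\Sigma_{ij}$ has positive area. Choose a smooth $\rho>0$ on $\bar\Omega$ with $\int_{\Sigma_{ij}}\rho=2w_{ij}$. Then choose a smooth $a^\epsilon\ge\epsilon\rho$ that equals $\epsilon\rho$ within distance $\epsilon$ of $\Sigma$ and equals $1/\epsilon$ beyond distance $\epsilon+\epsilon^2$. Let $T_\epsilon$ and $T_0$ be the self-adjoint operators of the forms
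\[
\cE_\epsilon(\varphi)=\int_\Omega a^\epsilon|\nabla\varphi|^2,\qquad\cE_0(\varphi)=\sum_{i<j}w_{ij}(\varphi_i-\varphi_j)^2 .
\]
The second form is defined on the functions with a constant value $\varphi_i$ on each $\Omega_i$. Let $\Pi_0$ be the orthogonal projection onto these step functions.

\begin{lemma}
As $\epsilon\to0$, $(I+T_\epsilon)^{-1}\to(I+T_0)^{-1}\Pi_0$ in operator norm on $L^2(\Omega)$. For each $t>0$, the norm of $e^{-tT_\epsilon}$ from $L^2$ to $L^\infty$ is bounded by a constant $C(t)$ independent of $\epsilon$.
\label{lem:walls}
\end{lemma}

\begin{proof}
Cover $\Sigma\cap\partial\Omega_i$ by finitely many charts in which $\Omega_i$ lies above a Lipschitz graph. On vertical segments of fixed length starting from the graph, $\int1/a^\epsilon\le C$. The Cauchy--Schwarz inequality gives $\sup\varphi^2\le C\int(a^\epsilon|\nabla\varphi|^2+\varphi^2)$ on each segment. Multiplying by $1/a^\epsilon$ and integrating, we find
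\[
\int_\Omega\varphi^2/a^\epsilon\le C\big(\cE_\epsilon(\varphi)+\|\varphi\|_2^2\big).
\]
In particular $\int_\Omega1/a^\epsilon\le C$, so $\|\nabla\varphi\|_1^2\le C\cE_\epsilon(\varphi)$. Applying the embedding $W^{1,1}\subset L^{r/(r-1)}$ to $\varphi^2$ gives
\begin{equation}
\|\varphi\|_{2r/(r-1)}^2\le C\int_\Omega\big(|\varphi||\nabla\varphi|+\varphi^2\big)\le C\big(\cE_\epsilon(\varphi)+\|\varphi\|_2^2\big).
\label{eq:sobolev}
\end{equation}
For a symmetric Markov semigroup, such a Sobolev inequality implies an $L^2\to L^\infty$ bound that depends only on $t$, the exponent and the constant \cite[Section 2.4]{Davies}. This proves the second assertion.

A sequence $\varphi^\epsilon$ of bounded norm and energy is bounded in $W^{1,1}$ and in $L^{2r/(r-1)}$, so it is precompact in $L^2$. Let $\varphi$ be the limit of a subsequence. The gradients tend to zero in $L^2$ on compact subsets of each $\Omega_i$. So $\varphi$ is a step function, and the convergence holds in $H^1_{\rm loc}(\Omega_i)$.

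Take a compact smooth part of $\Sigma_{ij}$ and the normal segments of small fixed half-length $t$ through it. On each, $\int1/a^\epsilon\to2/\rho$, and the energy is at least the squared difference of the end values divided by $\int1/a^\epsilon$. The end values converge in $L^2$ to $\varphi_i$ and $\varphi_j$. Letting $\epsilon\to0$, then $t\to0$, and then exhausting the interfaces, we get $\liminf\cE_\epsilon(\varphi^\epsilon)\ge\cE_0(\varphi)$.

Conversely, let $\varphi$ be a step function. Let $s_i$ be the signed distance to $\Sigma\cap\partial\Omega_i$, positive in $\Omega_i$. Put $\chi_i=(\epsilon+s_i)_+$ and $\varphi^\epsilon=\sum\varphi_i\chi_i/\sum\chi_i$. This function equals $\varphi$ beyond distance $\epsilon$ from $\Sigma$, and its gradient is $O(1/\epsilon)$. The $\eta$-neighborhood of the edges of $\Sigma$ therefore contributes $O(\eta)$ to the energy. Outside it, $\varphi^\epsilon$ interpolates linearly across the walls once $\epsilon$ is small. Hence $\varphi^\epsilon\to\varphi$ and $\cE_\epsilon(\varphi^\epsilon)\to\cE_0(\varphi)$.

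It follows that whenever $g^\epsilon\to g$ weakly, the minimizers $(I+T_\epsilon)^{-1}g^\epsilon$ of $\cE_\epsilon(\varphi)+\|\varphi\|_2^2-2\langle g^\epsilon,\varphi\rangle$ converge strongly to $(I+T_0)^{-1}\Pi_0g$. The limit operator is compact, so the convergence holds in norm.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pde}]
Shrink $\cX$ if necessary, and modify $f$ outside it so that $f$ is smooth and compactly supported. Start from the network with masses described above (\ref{eq:gap}), with compartments $0,\ldots,N$. Scale its masses and weights so that $\sum m_i=|\Omega|$.

\textit{Step 1: the regions.} Fix a species $k$ and root each tree of its forest. Represent the roots by small cubes in $\Omega$, well apart. Represent the children of each vertex by smaller disjoint cubes standing in the interior of its top face. The rest of $\Omega$ is connected and represents vertex $0$. Two regions share a boundary of positive area exactly when their vertices are adjacent in layer $k$.

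Independently of $k$, choose finitely many disjoint closed balls in $\Omega$, with labels in $\{0,\ldots,N\}$, so that those labeled $i$ have total volume within $\eta$ of $m_i$. Since $r\ge2$, a compactly supported diffeomorphism of $\Omega$ can shrink these balls and move them near any prescribed distinct points. For each $k$, choose one that moves every ball into the region with its label, and let $\Omega_i^k$ be the preimages of the regions. Each $\Omega_i^k$ contains all balls labeled $i$ and differs from their union by volume $O(\eta)$.

Let $H=L^2(\Omega)^n$, and let $H_0$ consist of the functions whose $k$-th component is constant on each $\Omega_i^k$. Apply Lemma \ref{lem:walls} to each species, and let $T_\epsilon,T_0,\Pi_0$ now denote the direct sums. On $H_0$, the equation $\dot x=-T_0x+\Pi_0f(x)$ reads
\begin{equation}
|\Omega_i^k|\,\dot x_{i,k}=\int_{\Omega_i^k}f_k(x(\xi))\,d\xi+\sum_jw_{ij}^{(k)}(x_{j,k}-x_{i,k}).
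\label{eq:step}
\end{equation}
It is within $O(\eta)$ of our network in $C^1$. Fix $\eta$ small. By (F1), (\ref{eq:step}) carries an approximation of $v$ on a manifold $\cS_0$ of nonconstant step functions with values in $\cX$. Its second eigenvalues exceed the $\Lambda_k$. By Lemma \ref{lem:walls}, so do those of $T_\epsilon$ for small $\epsilon$.

\textit{Step 2: reduction of the PDE.} Let $\Pi_\epsilon$ be the spectral projection for the lowest $\dim H_0$ eigenvalues of $T_\epsilon$, and let $\mu=\mu_\epsilon$ be the next eigenvalue. By Lemma \ref{lem:walls}, $\Pi_\epsilon\to\Pi_0$ and $T_\epsilon\Pi_\epsilon\to T_0\Pi_0$ in norm, and $\mu\to\infty$. We use the Lyapunov--Perron construction of an inertial manifold, in the weighted space of \cite{Mik}. For $p\in\Pi_\epsilon H$ and $t\le0$, consider
\[
x(t)=e^{-tT_\epsilon}p+\int_0^te^{-(t-s)T_\epsilon}\Pi_\epsilon f(x(s))\,ds+\int_{-\infty}^te^{-(t-s)T_\epsilon}(I-\Pi_\epsilon)f(x(s))\,ds
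\]
in the norm $\|e^{\mu t/2}x\|_{L^2(-\infty,0;H)}$. The integral operators have norm $O(1/\mu)$, and $f$ is bounded and Lipschitz on $H$. So there is a unique solution. The graph of $\Phi(p)=(I-\Pi_\epsilon)x(0)$ is invariant, and the supremum and Lipschitz constant of $\Phi$ are $O(1/\mu)$.

Since $J$ is bounded and continuous, the map
\begin{equation}
(x,\varphi)\mapsto J(x)\varphi
\label{eq:cont}
\end{equation}
is continuous on $H\times H$, and likewise on the weighted space, by dominated convergence. Difference quotients of the solution with respect to $p$ therefore solve uniformly contracting linear equations whose operators converge strongly. They converge, and their limits are continuous in $p$ for the same reason. As $p$ is finite-dimensional, $\Phi$ is $C^1$. On its graph,
\begin{equation}
\dot p=-T_\epsilon p+\Pi_\epsilon f(p+\Phi(p)).
\label{eq:inertial}
\end{equation}
Identify $H_0$ with $\Pi_\epsilon H$ through $\Pi_\epsilon$. By the bounds on $\Phi$ and the continuity of (\ref{eq:cont}), the field (\ref{eq:inertial}) tends to (\ref{eq:step}) in $C^1$ on bounded sets. By (F1), it carries a field $\tilde v$ close to $v$. Lifting to the graph defines $h$, and $h(\cS)\to\cS_0$ in $H$ as $\epsilon\to0$. In particular, $h(\cS)$ contains no constant function.

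For any solution, put $p=\Pi_\epsilon x$ and $z=x-p-\Phi(p)$. Invariance of the graph gives
\[
\dot z=-T_\epsilon z+\big(I-\Pi_\epsilon-\Phi'(p)\Pi_\epsilon\big)\big(f(x)-f(x-z)\big),
\]
so $\|z(t)\|_2\le e^{-(\mu-C)t}\|z(0)\|_2$. Thus $p$ obeys (\ref{eq:inertial}) up to a term of that size, and $h(\cS)$ is locally exponentially stable in $H$.

\textit{Step 3: pointwise bounds.} Let $\cX=(-c,c)^n$, and choose $\tau>0$ with $\|\varphi\|_\infty\le c-4\tau$ on $\cS_0$. Fix $t_0>0$ with $t_0\|f\|_\infty\le\tau$. The maximum principle, Duhamel's formula and Lemma \ref{lem:walls} give, for every solution and every $\varphi\in\cS_0$,
\[
\|x(t)\|_\infty\le\|\varphi\|_\infty+C(t_0)\|x(t-t_0)-\varphi\|_2+\tau .
\]
For small $\epsilon$ and a suitable $\varphi$, the right side is at most $c-2\tau$ on $h(\cS)$. By stability, the same holds for $t\ge t_0$ along solutions that start near $h(\cS)$. For $t\le t_0$ we have $\|x(t)\|_\infty\le\|x(0)\|_\infty+\tau<c$ if $x(0)$ is uniformly close to $h(\cS)$. These solutions never leave $\cX$, so they solve (\ref{eq:pde}) with the original $f$. They are classical for positive times by parabolic regularity.
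\end{proof}

\section{Conclusion}
Near a stable equilibrium of kinetics satisfying (H1)--(H3), the sign of $\gamma(A-\Lambda)$ decides between spatial uniformity for all admissible diffusion terms and arbitrary attracting dynamics for suitable ones. This holds on undirected networks and on every smooth bounded domain of dimension at least two. The construction is qualitative. The realized flows are slow, their basins may be small, and we give no bound on the number of compartments or the contrast of the diffusivities. We have not treated the borderline $\gamma(A-\Lambda)=0$, one space dimension, species that are forbidden to diffuse, or kinetics that already oscillate in isolation.

\begin{thebibliography}{99}
\bibitem{Turing} A. M. Turing, ``The chemical basis of morphogenesis,'' \textit{Phil. Trans. R. Soc. B}, vol. 237, pp. 37--72, 1952.
\bibitem{Smale} S. Smale, ``A mathematical model of two cells via Turing's equation,'' in J. E. Marsden and M. McCracken, \textit{The Hopf Bifurcation and Its Applications}. Springer, 1976, pp. 354--367.
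\bibitem{Chua} L. O. Chua, ``Local activity is the origin of complexity,'' \textit{Int. J. Bifurcation Chaos}, vol. 15, pp. 3435--3456, 2005.
\bibitem{CHS} E. Conway, D. Hoff, and J. Smoller, ``Large time behavior of solutions of systems of nonlinear reaction-diffusion equations,'' \textit{SIAM J. Appl. Math.}, vol. 35, pp. 1--16, 1978.
\bibitem{Arcak} M. Arcak, ``Certifying spatially uniform behavior in reaction-diffusion PDE and compartmental ODE systems,'' \textit{Automatica}, vol. 47, pp. 1219--1229, 2011.
\bibitem{Shafi} S. Y. Shafi, ``Guaranteeing spatial uniformity in diffusively-coupled systems,'' arXiv:1208.4294, 2012.
\bibitem{PGN} A. Pogromsky, T. Glad, and H. Nijmeijer, ``On diffusion driven oscillations in coupled dynamical systems,'' \textit{Int. J. Bifurcation Chaos}, vol. 9, pp. 629--644, 1999.
\bibitem{DIR} F. Drubi, S. Ib\'a\~nez, and J. A. Rodr\'iguez, ``Coupling leads to chaos,'' \textit{J. Differential Equations}, vol. 239, pp. 371--385, 2007.
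\bibitem{NPQT} E. Nijholt, T. Pereira, F. C. Queiroz, and D. Turaev, ``Chaotic behavior in diffusively coupled systems,'' \textit{Commun. Math. Phys.}, vol. 401, 2023; arXiv:2308.10472.
\bibitem{Asllani} M. Asllani, D. M. Busiello, T. Carletti, D. Fanelli, and G. Planchon, ``Turing patterns in multiplex networks,'' \textit{Phys. Rev. E}, vol. 90, 042814, 2014.
\bibitem{Ritchie} J. Ritchie, ``A theory for detecting the Turing instability on static and temporal multiplex networks,'' arXiv:2610.10938, 2026.
\bibitem{VSC} E. Villar-Sep\'ulveda and A. R. Champneys, ``General conditions for Turing and wave instabilities in reaction-diffusion systems,'' arXiv:2609.28036.
\bibitem{Polacik} P. Pol\'a\v{c}ik, ``High-dimensional $\omega$-limit sets and chaos in scalar parabolic equations,'' \textit{J. Differential Equations}, vol. 119, pp. 24--53, 1995.
\bibitem{DP} E. N. Dancer and P. Pol\'a\v{c}ik, ``Realization of vector fields and dynamics of spatially homogeneous parabolic equations,'' \textit{Mem. Amer. Math. Soc.}, vol. 140, 1999.
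\bibitem{Vak00} S. A. Vakulenko, ``Dissipative systems generating any structurally stable chaos,'' \textit{Adv. Differential Equations}, vol. 5, pp. 1139--1178, 2000.
\bibitem{Vak18} S. A. Vakulenko, ``Complex attractors and patterns in reaction-diffusion systems,'' \textit{J. Dynam. Differential Equations}, vol. 30, pp. 175--207, 2018.
\bibitem{Fen71} N. Fenichel, ``Persistence and smoothness of invariant manifolds for flows,'' \textit{Indiana Univ. Math. J.}, vol. 21, pp. 193--226, 1971.
\bibitem{HPS} M. W. Hirsch, C. C. Pugh, and M. Shub, \textit{Invariant Manifolds}. Springer, 1977.
\bibitem{Fen79} N. Fenichel, ``Geometric singular perturbation theory for ordinary differential equations,'' \textit{J. Differential Equations}, vol. 31, pp. 53--98, 1979.
\bibitem{Kra} J. F. B. M. Kraaijevanger, ``A characterization of Lyapunov diagonal stability using Hadamard products,'' \textit{Linear Algebra Appl.}, vol. 151, pp. 245--254, 1991.
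\bibitem{BBP} G. P. Barker, A. Berman, and R. J. Plemmons, ``Positive diagonal solutions to the Lyapunov equations,'' \textit{Linear Multilinear Algebra}, vol. 5, pp. 249--256, 1978.
\bibitem{BP} A. Berman and R. J. Plemmons, \textit{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.
\bibitem{BM} R. K. Brayton and J. K. Moser, ``A theory of nonlinear networks, I,'' \textit{Quart. Appl. Math.}, vol. 22, pp. 1--33, 1964.
\bibitem{AS} M. Arcak and E. D. Sontag, ``Diagonal stability of a class of cyclic systems and its connection with the secant criterion,'' \textit{Automatica}, vol. 42, pp. 1531--1537, 2006.
\bibitem{Fusco} G. Fusco, ``On the explicit construction of an ODE which has the same dynamics as a scalar parabolic PDE,'' \textit{J. Differential Equations}, vol. 69, pp. 85--110, 1987.
\bibitem{Davies} E. B. Davies, \textit{Heat Kernels and Spectral Theory}. Cambridge University Press, 1989.
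\bibitem{Mik} M. Miklav\v{c}i\v{c}, ``A sharp condition for existence of an inertial manifold,'' \textit{J. Dynam. Differential Equations}, vol. 3, pp. 437--456, 1991.
\end{thebibliography}

\end{document}
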